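\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Invariance of the Markovic--Sepehri sampler\\ via a random interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the rejection-free sampler of \cite{ms} preserves
its target density. The sampler picks a direction and travels half of the way
to the first arrival of a Poisson process. We draw the arrivals in both
directions and observe that a stationary state is conditionally uniform
between them. Moving halfway to a random endpoint keeps a uniform point
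uniform, and the theorem follows.

The argument differentiates no kernel and has no boundary terms to control.
It also proves invariance for the sampler based on a monotone decomposition of
the potential, with no smoothness assumption, and it covers truncated targets.
\end{abstract}

\section{Introduction}

Most Markov chain Monte Carlo methods are justified by checking detailed
balance. A non-reversible chain needs a different reason for preserving its
target, and a direct computation with the kernel may not reveal that reason.

This note supplies such a reason for the chain of \cite{ms}, which is defined
by iterated random functions \citep{df}. From a state $x\in\R^d$ it moves to
\begin{equation}\label{eq:irf}
  f_{V,v}(x)=x+\tau v/2,
\end{equation}
where $v$ is a random direction and $\tau$ is the first arrival time of a
Poisson process, generated from a uniform variable $V$. The intensity of the
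process is the one used in the bouncy particle sampler \citep{peters,bps}. As
with other hit-and-run chains \citep{ad}, invariance is a question about a
single line.

The main theorem of \cite{ms}, their Theorem~4, answers that question. Their
proof, the only one we know of, differentiates the stationarity equation under
the integral sign, reflects one of the two resulting integrals, and regroups
the terms into the derivative of a product. Along the way it takes second
derivatives of the monotone parts of the potential and drops a boundary term
at infinity. We replace the computation by one observation: \emph{conditionally
on two auxiliary variables, the target is uniform on an interval, and the two
possible arrival points are the ends of that interval.}

The tools are known. Attaching one auxiliary variable to each factor of a
density, so that the state becomes conditionally uniform on a ``slice,'' is
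due to \cite{es}; see also \cite{dww}. \citet[Section~3]{neal} points out that
any update preserving the uniform law on the slice may then be used. The
splitting of the potential into monotone parts and the uniform special case
are both in \cite{ms}. Our contribution is to recognize their chain as exactly
a slice update with two monotone factors. A different connection, in which
reflective slice sampling converges to the bouncy particle sampler as the step
size vanishes, appears in \cite{vanetti}. The proofs below do not invoke any
result from these papers.

\subsection{Outline of the paper}

Section~\ref{sec:sampler} recalls the sampler, and
Section~\ref{sec:invariance} contains the whole proof of the main theorem.
Section~\ref{sec:decomposition} applies the same argument to arbitrary
monotone decompositions and to truncated and multivariate targets.

\section{Sampler}\label{sec:sampler}

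Let $U:\R^d\to\R$ be continuously differentiable, with $e^{-U}$ integrable.
Adding a constant to $U$ does not affect the sampler, so we assume throughout
that $\pi=e^{-U}$ is a probability density. At each step draw $V$ uniformly
from $(0,1)$ and, independently, $v$ uniformly from the unit sphere. The time
in \eqref{eq:irf} is
\begin{equation}\label{eq:tau}
  \tau=\min\Big\{t\ge0:\int_0^t\lambda(s)\,ds\ge-\log V\Big\},
  \qquad \lambda(s)=\Big(\frac{d}{ds}U(x+sv)\Big)_+,
\end{equation}
where $r_+=\max\{r,0\}$. Here $-\log V$ is a standard exponential variable. We
call $x+\tau v$ the \emph{arrival point}, so that the next state is the
midpoint between $x$ and the arrival point.

If $\int_0^\infty\lambda(s)\,ds<\infty$, then $U$ is bounded above on the ray
$\{x+sv:s\ge0\}$, and $e^{-U}$ has infinite integral along it. For $d=1$ this
is impossible, so $\tau$ is always finite. For $d>1$ we let the chain stay at
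$x$ if \eqref{eq:tau} has no solution.

\begin{example}[Uniform distribution]
For the uniform target on $(a,b)$ the intensity vanishes, and the arrival
point is taken to be the endpoint $a$ or $b$. The maps $x\mapsto(x+a)/2$ and
$x\mapsto(x+b)/2$ carry the uniform law to the uniform laws on the two halves
of $(a,b)$. A fair choice between them therefore preserves it. On $(0,1)$ this
is the classical operation of prefixing a fair bit to a binary expansion.
\end{example}

\section{Invariance of the target density}\label{sec:invariance}

Let $d=1$, so that $v=\pm1$ is a fair sign. Given $x$ and $v$, the time $\tau$
has density $\lambda(t)\exp(-\int_0^t\lambda)$. The probability $1/2$ of each
sign cancels the Jacobian of $t=2|y-x|$, and the transition density is
\begin{equation}\label{eq:kernel}
\begin{aligned}
  K(x,y)={}&(U'(2y-x))_+\,e^{-\int_0^{2(y-x)}(U'(x+s))_+ds}\,\I_{\{y>x\}}\\
  &+(-U'(2y-x))_+\,e^{-\int_0^{2(x-y)}(-U'(x-s))_+ds}\,\I_{\{y<x\}}.
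\end{aligned}
\end{equation}

\begin{theorem}[Markovic and Sepehri]\label{thm:main}
Let $\pi=e^{-U}$ be a probability density on $\R$ with $U\in C^1(\R)$. Then
$\pi$ is stationary for the chain \eqref{eq:irf}--\eqref{eq:tau}, that is, for
the kernel \eqref{eq:kernel}.
\end{theorem}

\begin{proof}
Put $U_1(x)=\int_0^x(U'(s))_+\,ds$ and $U_2=U-U_1$. Then $U_1$ is
nondecreasing and $U_2$ is nonincreasing. The integral in \eqref{eq:tau} is
$U_1(x+t)-U_1(x)$ for $v=1$, and $U_2(x-t)-U_2(x)$ for $v=-1$.

Take $X\sim\pi$, standard exponentials $E_1,E_2$ and a fair sign $v$, all
independent. Let $Y$ be the state that follows $X$, where $-\log V$ is taken
to be $E_1$ if $v=1$ and $E_2$ if $v=-1$. Set $H_i=U_i(X)+E_i$. The arrival
point $B$ on the right is where $U_1$ first reaches the level $H_1$. The
arrival point $A$ on the left is where $U_2$, followed leftwards, first
reaches $H_2$. By monotonicity,
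\[
  (A,B)=\{z:U_1(z)<H_1,\ U_2(z)<H_2\}.
\]
Since $U=U_1+U_2$, the joint density of $(X,H_1,H_2)$ is
\begin{equation}\label{eq:joint}
  e^{-U(x)}\prod_{i=1}^2e^{-(h_i-U_i(x))}\,\I_{\{U_i(x)<h_i\}}
  =e^{-h_1-h_2}\,\I_{\{U_1(x)<h_1,\ U_2(x)<h_2\}}.
\end{equation}
Hence, given $(H_1,H_2)$, the point $X$ is uniform on $(A,B)$. Then $(X+A)/2$
is uniform on the left half of this interval and $(X+B)/2$ is uniform on the
right half. As $Y$ is a fair choice between the two, it is also uniform on
$(A,B)$. So $X$ and $Y$ have the same conditional law, and therefore the same
law.
\end{proof}

The two remarks below are not needed for the theorem.

\begin{remark}[The pointwise identity]
Stationarity means that $\int\pi(x)K(x,y)\,dx=\pi(y)$ for almost every $y$.
The identity holds for every $y$, by a check that also gives a second,
independent proof of Theorem~\ref{thm:main}. Let
$g(t)=e^{-U_1(y+t)-U_2(y-t)}$. For $t>0$, formula \eqref{eq:kernel} reads
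\begin{align*}
  \pi(y-t)K(y-t,y)&=U_1'(y+t)\,g(t),\\
  \pi(y+t)K(y+t,y)&=-U_2'(y-t)\,g(t).
\end{align*}
These add up to $-g'(t)$. Also $g(t)\to0$ as $t\to\infty$, because
$\int_0^\infty\lambda=\infty$ in both directions. Thus
\[
  \int_{\R}\pi(x)K(x,y)\,dx=-\int_0^\infty g'(t)\,dt=g(0)=\pi(y).
\]
The function $g$ and the reflection about $y$ come from the proof in
\cite{ms}, where they are applied to the derivative of this identity.
\end{remark}

\begin{remark}[Why one half]
Suppose that $\pi$ has finite variance, and try the step $Y=X+c\tau v$ with a
constant $c>0$. With $M=(A+B)/2$ and $L=B-A$ we have
$Y-M=(1-c)(X-M)+cvL/2$. Given the levels, $X-M$ has mean zero and variance
$L^2/12$. It follows that $0<\E L^2<\infty$ and
\[
  \E Y^2-\E X^2=\frac{c(2c-1)}{6}\,\E L^2 .
\]
So $c=1/2$ is the only choice that preserves $\pi$.
\end{remark}

\section{General targets via decomposition}\label{sec:decomposition}

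Identity \eqref{eq:joint} holds for any way of writing $U$ as a sum. Let
$D\subseteq\R$ be an open interval, and let $U_1,U_2:D\to\R$ be any
nondecreasing and nonincreasing functions, respectively, such that
$\pi=e^{-U_1-U_2}$ is a probability density on $D$. They need not be
continuous. In \eqref{eq:irf} use
\begin{equation}\label{eq:tau:general}
  \tau=\sup\{t\ge0:\ x+tv\in D,\ \ U_i(x+tv)<U_i(x)-\log V\},
\end{equation}
with $i=1$ for $v=1$ and $i=2$ for $v=-1$. This time is finite, since
otherwise $U_1+U_2$ would be bounded above on a ray contained in $D$. The next
state $x+\tau v/2$ lies in $D$.

\begin{theorem}\label{thm:general}
The density $\pi=e^{-U_1-U_2}$ on $D$ is stationary for the chain defined by
\eqref{eq:irf} and \eqref{eq:tau:general}.
\end{theorem}

\begin{proof}
Define $X,Y,H_1,H_2$ as before, and let
\[
  S=\{z\in D:U_1(z)<H_1,\ U_2(z)<H_2\}.
\]
This is an interval containing $X$. The constraint on $U_2$ holds
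automatically to the right of $X$, and the constraint on $U_1$ holds
automatically to the left. So the two arrival points given by
\eqref{eq:tau:general} are the ends of $S$. By \eqref{eq:joint}, restricted to
$x\in D$, the interval $S$ almost surely has positive length and $X$ is
uniform on it given $(H_1,H_2)$. Moving halfway to a fairly chosen end makes
$Y$ conditionally uniform on $S$ too.
\end{proof}

When $D=\R$ and $U_1,U_2$ are locally absolutely continuous, this chain has
the transition density
\[
  U_1'(2y-x)\,e^{U_1(x)-U_1(2y-x)}\,\I_{\{y>x\}}
  -U_2'(2y-x)\,e^{U_2(x)-U_2(2y-x)}\,\I_{\{y<x\}}.
\]
Theorem~\ref{thm:general} therefore contains Theorem~6 of \cite{ms}, which is
proved there by a separate computation.

\begin{example}[Beta distribution]
For $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>1$ take, up to an
additive constant, $U_1(x)=-(\beta-1)\log(1-x)$ and
$U_2(x)=-(\alpha-1)\log x$. The arrival points are
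\[
  A=Xe^{-E_2/(\alpha-1)},\qquad B=1-(1-X)e^{-E_1/(\beta-1)}.
\]
For integer parameters, $(A,X,B)$ is distributed as the order statistics of
ranks $\alpha-1,\alpha,\alpha+1$ among $\alpha+\beta-1$ independent uniform
points. Our observation then becomes the familiar fact that a uniform order
statistic is conditionally uniform between its neighbors.
\end{example}

\subsection{Truncated and multivariate densities}

Let $D\subseteq\R^d$ be open, and let $\pi=e^{-U}$ be a probability density on
$D$ with $U$ locally Lipschitz. This includes $C^1$ potentials, as well as
log-concave densities truncated to a convex set, whose boundary can be
discarded. The intensity in \eqref{eq:tau} is defined for almost every $s$
before the exit time $t_{\max}=\inf\{t>0:x+tv\notin D\}$. If there is no
arrival before $t_{\max}$, set $\tau=t_{\max}$. As before, the chain stays at
$x$ if $\tau=\infty$.

\begin{corollary}
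For each unit vector $u$, the step \eqref{eq:irf} with $v=\pm u$ chosen by a
fair coin preserves $\pi$. Consequently so does the step with $v$ uniform on
the sphere.
\end{corollary}

\begin{proof}
By Fubini's theorem, $\pi$ has finite integral along almost every line
parallel to $u$. Such a line meets $D$ in at most countably many disjoint open
intervals. On each of them, let $U_1$ be an indefinite integral of the
positive part of the derivative of $U$ along the line, and let $U_2=U-U_1$.
Then $U_1$ is nondecreasing, $U_2$ is nonincreasing by local absolute
continuity, and $\tau$ is given by \eqref{eq:tau:general}. By
Theorem~\ref{thm:general}, the step preserves the measure with density $\pi$
on that interval. Summing over the intervals and integrating over the lines
proves the first claim. Averaging over $u$ proves the second.
\end{proof}

\section{Conclusion}

Conditionally on two random levels, a step of the Markovic--Sepehri sampler is
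a step of the halving chain on an interval. This one fact proves both of the
original invariance theorems, extends them to nonsmooth and truncated targets,
and explains the factor $1/2$. The argument concerns invariance only and gives
no bound on the mixing time.

\end{document}
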